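# Exact Equilibria Are UEOPL-Hard Even When Decisions Are Binary and the Relevance Graph Is a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-agent influence diagram (MAID) with perfect recall can be solved one strongly connected component of its relevance graph at a time. Koller and Milch asked whether sparse structure inside a component yields further savings. The basic test case is a component shaped like a tree, in which each agent makes one binary decision and observes nothing. These MAIDs are the two-action graphical games on trees. When the degree is bounded, an ε-equilibrium can be found in time polynomial in the size of the game and in 1/ε. Whether an exact equilibrium can be found in polynomial time has been open since 2001. We show that it cannot, unless every problem in the class UEOPL (Unique End of Potential Line) can be solved in polynomial time. The result holds for trees of maximum degree three, and already for ε-equilibria with ε written in binary. Degree two is known to be tractable, so the degree bound is sharp.

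## 1 Introduction

Graphical representations of games are attractive for the same reason as Bayesian networks: a sparse graph promises fast algorithms. Koller and Milch [2001] made good on part of this promise for multi-agent influence diagrams (MAIDs). They attach to each MAID a *relevance graph*, with an edge from one decision to another when the best rule for the first may depend on the rule used at the second. Under perfect recall, an exact Nash equilibrium can be assembled by solving the strongly connected components (SCCs) of this graph in order. The method gains nothing when the graph is a single SCC. They therefore asked whether an SCC that is far from complete can also be exploited, and pointed to the tree games of Kearns et al. [2001] as a first class of examples.

Trees are the natural place to look. Suppose that the relevance graph is a tree with every edge present in both directions, so that its only simple cycles have length two. Suppose also that the decisions are binary and observe nothing. Then the two sides of any edge interact through just two numbers.

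For such games of bounded degree, Kearns et al. compute an ε-equilibrium in time polynomial in the size and in 1/ε, and an exact equilibrium in exponential time. Littman et al. [2001] proposed a polynomial-time exact algorithm. Elkind et al. [2006] showed that it is incorrect, gave a correct one for graphs of degree two, and proved that dynamic programs of this kind need exponential time on some trees. To our knowledge, the known hardness results require either longer cycles [Elkind et al., 2006] or more actions; Deligkas et al. [2020] use twenty. The complexity of the original problem has remained open.

We prove that the problem is hard for the class UEOPL of Fearnley et al. [2020], even on trees of maximum degree three. This class contains the P-matrix linear complementarity problem and the problem of finding fixed points of piecewise linear contractions. It also contains problems that are hard under cryptographic assumptions [Hubáček and Yogev, 2020; Bitansky et al., 2022]. Unless all of these are easy, no algorithm of any kind solves two-action tree games exactly in polynomial time. We do not prove hardness for the larger class PPAD.

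The proof has two parts. First, we show that a subtree can read many digits of the mixed strategy of the agent to which it is attached, evaluate a formula on those digits, and return the result along the same edge. Second, we encode a UEOPL problem using only four functions of one real variable. Functions of one variable are what a tree can supply, since a single edge carries just one number into a subtree.

## 2 Tree MAIDs

We begin with a scenario of the kind that we study.

**Example 1** *Shops stand at the junctions and dead ends of a road network that has no loops. Each owner must decide whether to open on Sunday, without seeing the other owners' choices. An owner's profit depends on her own choice and on the choices of the adjacent shops.*

**Definition 1** *Let $\mathcal T$ be a tree whose vertices are agents. A* tree MAID *on $\mathcal T$ has no chance variables. Each agent $i$ has one decision $D_i$, with domain $\{-1,1\}$ and no parents. She also has one utility variable $U_i$, whose parents are $D_i$ and the decisions of her neighbors. Utilities are given as tables of rational numbers. The* degree *of the MAID is the maximum degree of $\mathcal T$.*

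In the terminology of Koller and Milch, $D_j$ is s-reachable from $D_i$ exactly when $i$ and $j$ are neighbors. Indeed, a path from a new parent of $D_j$ must go from $D_j$ to a utility variable, and it is blocked if it continues. The relevance graph is therefore $\mathcal T$ with each edge doubled.

We describe a decision rule by the *mean* $m_i\in[-1,1]$ of $D_i$. The *gain* $\Delta_i$ is the expected utility of choosing $1$ minus that of choosing $-1$. It is a multilinear polynomial in the means of the neighbors. Every such polynomial can be obtained, by taking $U_i=D_i\Delta_i/2$ with $\Delta_i$ evaluated at the neighbors' actions. We can thus specify a MAID by listing its gains.

**Definition 2** *A strategy profile is an* $\varepsilon$-equilibrium *if no agent can raise her expected utility by more than $\varepsilon$ by deviating. It is* $\varepsilon$-stable *if, for every $i$,*
$$\Delta_i>\varepsilon\ \Rightarrow\ m_i=1,\qquad \Delta_i<-\varepsilon\ \Rightarrow\ m_i=-1 .$$

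Stable profiles are usually called well-supported equilibria. The following conversion is standard [Daskalakis et al., 2009].

**Lemma 1** *Suppose that the degree is at most three and that all gains are bounded in absolute value by $\Lambda\ge1$. An $\varepsilon$-stable profile can be computed in polynomial time from any $\varepsilon^2/(32\Lambda^2)$-equilibrium.*

**Proof.** Let $\beta=\varepsilon/(4\Lambda)$, so that we have a $\beta^2/2$-equilibrium. If $\Delta_i>\beta$, then $(1-m_i)\Delta_i/2\le\beta^2/2$ gives $1-m_i\le\beta$; reset $m_i$ to $1$. Treat $\Delta_i<-\beta$ symmetrically. The partial derivatives of a gain are bounded by $\Lambda$, so each gain changes by at most $3\Lambda\beta$. A new gain above $\varepsilon$ was therefore above $\beta$, and a new gain below $-\varepsilon$ was below $-\beta$. ∎

## 3 MAIDs and Formulas

We now show what a subtree can compute. A *gadget* is a rooted tree of decisions whose root is joined to one outside decision. The mean of the outside decision is the gadget's *input*, and the mean of the root is its *output*.

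Every statement about a gadget refers to an arbitrary $\varepsilon$-stable profile of an arbitrary tree MAID containing it. In particular, the outside decision may react to the output in any way. Throughout, $0<\varepsilon<1/100$, and no decision has more than three neighbors.

Our main gadget folds the interval $[-1,1]$ three times onto itself. To describe the map, let
$$f(z,s)=\frac{8s-z}{7(2-sz)},\qquad 
\frac{\partial f}{\partial z}=\frac{8s^2-2}{7(2-sz)^2},\qquad
\frac{\partial f}{\partial s}=\frac{16-z^2}{7(2-sz)^2}.$$
Let $\Gamma$ be the polygonal path through the points $(z,s)$ in the following table.

| $(z,s)$ | $(-1,-1)$ | $(1,-1)$ | $(1,0)$ | $(-1,0)$ | $(-1,1)$ | $(1,1)$ |
|---|---|---|---|---|---|---|
| $f(z,s)$ | $-1$ | $-3/7$ | $-1/14$ | $1/14$ | $3/7$ | $1$ |

The derivatives show that $f$ increases strictly along $\Gamma$. We can therefore define $\psi:[-1,1]\to[-1,1]$ by
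$$\psi(f(z,s))=z\qquad\text{for }(z,s)\in\Gamma .$$

The map $\psi$ rises from $-1$ to $1$, equals $1$ on $[-3/7,-1/14]$, falls, equals $-1$ on $[1/14,3/7]$, and rises again to $1$. It fixes $\pm1$. Its three inverse branches are $f(\cdot,-1)$, $f(\cdot,0)$ and $f(\cdot,1)$, and their slopes have absolute value between $1/14$ and $6/7$. Hence $\psi$ is $14$-Lipschitz, and its inverse branches are contractions.

**Definition 3** *A* fold *with input $x$ has four decisions, with means $w,z,s,s'$. The root $w$ is adjacent to $z$ and $s$, and $s$ is adjacent to $s'$. A further gadget, with input $z$ and output $y$, is attached to $z$. The gains are*
$$\begin{aligned}
\Delta_w&=7x(2-sz)-8s+z, &\qquad \Delta_s&=w+(1-3\varepsilon)s',\\
\Delta_z&=w-(1-6\varepsilon)y, & \Delta_{s'}&=s .
\end{aligned}$$

Intuitively, $s$ and $s'$ play a coordination game, whose three equilibria select the three branches of $\psi$. If the selected branch does not cover $x$, then $w$ is driven toward an extreme, and this upsets the selection.

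**Lemma 2** *In a fold, $|z-\psi(x)|\le34\varepsilon$.*

**Proof.** We first find $\hat s$ with $|\hat s-s|\le\varepsilon$ and $(z,\hat s)\in\Gamma$. If $|s|\le\varepsilon$, take $\hat s=0$. In all other cases take $\hat s=s$, which clearly works when $s=\pm1$.

If $\varepsilon<s<1$, then $s'=1$ and $\Delta_s\le\varepsilon$, so $w\le-1+4\varepsilon$. This gives $\Delta_z\le-2\varepsilon$, so $z=-1$ and $(z,s)\in\Gamma$. Symmetrically, $-1<s<-\varepsilon$ gives $z=1$.

Next, suppose that $\Delta_w>\varepsilon$. Then $w=1$, so $\Delta_z\ge6\varepsilon$ and $\Delta_s\ge3\varepsilon$, and hence $z=s=1$. But then $\Delta_w=7x-7\le0$, a contradiction. The case $\Delta_w<-\varepsilon$ is symmetric.

Since $\Delta_w=7(2-sz)(x-f(z,s))$, we get $|x-f(z,s)|\le\varepsilon/7$. As $|\partial f/\partial s|\le16/7$, it follows that $|x-f(z,\hat s)|\le17\varepsilon/7$. Applying $\psi$ proves the lemma. ∎

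For $j\ge0$ and $|\theta|\le7/8$, the *wave gadget* $(j,\theta)$ is a chain of $j$ folds followed by a single decision, whose gain is its input minus $\theta$. We write $\psi^j$ for the $j$-th iterate of $\psi$.

**Lemma 3** *Suppose that $4\cdot14^j\varepsilon<1/8$. Let $x$ be the input of the wave gadget $(j,\theta)$, and let $b$ be the mean of its final decision.*

*(i) If $|\psi^j(x)-\theta|>4\cdot14^j\varepsilon$, then $b$ is the sign of $\psi^j(x)-\theta$.*

*(ii) The output is within $7j\varepsilon$ of $b$.*

**Proof.** By Lemma 2, the input of the final decision differs from $\psi^j(x)$ by at most $34\varepsilon(14^j-1)/13<3\cdot14^j\varepsilon$. This gives (i).

We prove (ii) by induction, the case $j=0$ being trivial. In the first fold, put $y'=(1-6\varepsilon)y$. By induction, $|y'-b|\le(7j-1)\varepsilon$. If $|w-y'|\le\varepsilon$, we are done.

If $w>y'+\varepsilon$, then $z=1$. Since $\psi$ fixes $1$, part (i) applied to the rest of the chain gives $b=1$. Then $y'<w\le b$, and we are done again. The case $w<y'-\varepsilon$ is symmetric. ∎

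Waves divide $[-1,1]$ into exponentially many pieces. Fix an integer $n$, the *order*. The *coarse waves* are $(j,\pm1/4)$ for $0\le j<n$. The *fine waves* are $(n,i/8)$ for integers $-7\le i\le7$. A *breakpoint* is a solution of $\psi^j(t)=\theta$ for one of these waves.

The map $\psi$ sends each of
$$J_0=[-1,-1/4],\qquad J_1=[-1/4,1/4],\qquad J_2=[1/4,1]$$
monotonically onto $[-1,1]$, taking each interior value exactly once. It reverses orientation only on $J_1$. Induction on $n$ gives the following picture.

- The coarse breakpoints cut $[-1,1]$ into $3^n$ *blocks*. On each block, $\psi^n$ runs monotonically from one end of $[-1,1]$ to the other.
- Each block has an *address* $(a_1,\dots,a_n)$, defined by $\psi^{j-1}(t)\in J_{a_j}$ for its interior points $t$. If no $a_j$ equals $1$, then $\psi^n$ is nondecreasing on the block, and exactly $\sum_ja_j3^{n-j}$ blocks lie to its left.
- The fine breakpoints cut each block into $16$ *cells*. Across a cell, $\psi^n$ changes by $1/8$, so each cell has length at least $\delta=14^{-n}/8$.

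Number the cells from $0$. Let $\tau:[-1,1]\to[0,16\cdot3^n]$ be the increasing function that maps cell $i$ linearly onto $[i,i+1]$. Then
$$|\tau(t)-\tau(t')|\ge1\quad\Longrightarrow\quad|t-t'|\ge\delta. \tag{1}$$

**Definition 4** *A* wave formula *$\Phi$ is an arithmetic formula with binary sums and products, whose leaves are nonzero rational constants and coarse or fine waves. We write $[j,\theta]$ for a wave leaf. At a point $t$, this leaf takes the value $1$ if $\psi^j(t)>\theta$, the value $-1$ if $\psi^j(t)<\theta$, and any value in $[-1,1]$ otherwise. The set $\Phi(t)$ consists of all values obtained by making these choices independently at the leaves.*

To evaluate formulas, we need one more gadget. A *gate* with input $x$ has a root $w$ adjacent to a decision $z$. Two gadgets, with outputs $y_1$ and $y_2$, are attached to $z$. The gains are
$$\Delta_w=\lambda x-z,\qquad \Delta_z=w-\varphi(y_1,y_2),$$
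where $\lambda$ is a constant and $\varphi$ is multilinear with $|\varphi|\le1/2$ on $[-1,1]^2$.

**Lemma 4** *In a gate with $|\lambda x|\le3/4$, we have $|z-\lambda x|\le\varepsilon$ and $|w-\varphi(y_1,y_2)|\le\varepsilon$.*

**Proof.** If $\Delta_w>\varepsilon$, then $w=1$, so $z=1$ and $\Delta_w<0$, a contradiction. By symmetry, $|\Delta_w|\le\varepsilon$. Hence $|z|<1$, which forces $|\Delta_z|\le\varepsilon$. ∎

Fix a tolerance $0<\gamma<\delta/2$. For $t\in[-1,1]$, let $\hat t$ be the unique breakpoint within distance $\gamma$ of $t$ if there is one, and let $\hat t=t$ otherwise.

**Proposition 1** *Let $\Phi$ be a wave formula of order $n$ with at least one operation and at most $M$ nodes, and suppose that $(M+4)14^n\varepsilon\le\gamma$. In polynomial time we can construct a gadget, and a rational $C\neq0$ that does not depend on $\varepsilon$, with the following property. If the gadget has input $x$ and output $y$, and $t=2x/3$, then $Cy$ is within $|C|(7n+M)\varepsilon$ of an element of $\Phi(\hat t)$.*

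**Proof.** We give each node of $\Phi$ a gadget and a scale.

- A wave leaf gets its wave gadget and scale $1$.
- A constant $c$ gets a single decision with gain $1$, and scale $c$.
- A sum whose children have scales $C_1,C_2$ gets scale $C'=2(|C_1|+|C_2|)$ and a gate with $\varphi=(C_1y_1+C_2y_2)/C'$.
- A product gets scale $2C_1C_2$ and a gate with $\varphi=y_1y_2/2$.

The top gate has $\lambda=2/3$, and all other gates have $\lambda=1$. Let $C$ be the scale of the top node. All scales have polynomial bit length, because $\Phi$ is a formula.

Since $M\varepsilon<1/12$, Lemma 4 applies at every gate, working down from the top. Each leaf therefore receives an input within $M\varepsilon$ of $t$. Consider a leaf $[j,\theta]$, and let $b$ be as in Lemma 3. We claim that $b$ is a permitted value of this leaf at $\hat t$.

Suppose that $|\psi^j(t)-\theta|>\gamma$. By Lemma 3 and the Lipschitz bound, $b$ is the sign of $\psi^j(t)-\theta$. No breakpoint lies strictly between $t$ and $\hat t$, so this sign is permitted at $\hat t$.

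Otherwise $\psi^j(t)\in(-1,1)$. The earlier iterates also lie in $(-1,1)$, because $\pm1$ are fixed. So $t$ is the image of $\psi^j(t)$ under a composition of inverse branches. The same composition sends $\theta$ to a breakpoint within $\gamma$ of $t$. Thus $\psi^j(\hat t)=\theta$, and every $b$ is permitted.

Evaluate $\Phi$ using these values $b$, and divide the value at each node by its scale. The quotient lies in $[-1,1]$. At a leaf, it is within $7n\varepsilon$ of the gadget's output. At a gate, the error is at most $\varepsilon$ plus the larger of the children's errors. This gives the stated bound. ∎

The next formula locates its argument, and it remains accurate at the breakpoints.

**Lemma 5** *There is a wave formula $N$ with $O(n+1)$ nodes such that, for every $t$, each element of $N(t)$ is within $1/2$ of $\tau(t)$.*

**Proof.** We construct $N_n$ so that $N=N_n+8\cdot3^n$ equals $i+1/2$ at every point of cell $i$ other than a breakpoint, and lies between the two adjacent values at a breakpoint. For order $0$, take $N_0=\frac12\sum_{i=-7}^{7}[0,i/8]$.

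For $n\ge1$, obtain $N'$ from $N_{n-1}$ by replacing each $[j,\theta]$ with $[j+1,\theta]$. Then $N'(t)=N_{n-1}(\psi(t))$. With $B=8\cdot3^{n-1}$, let
$$A=-B+[0,-\tfrac14]\cdot(B-N'),\qquad N_n=B+[0,\tfrac14]\cdot(B-A).$$
Away from $\pm1/4$, this equals $N'-2B$ on $J_0$, equals $-N'$ on $J_1$, and equals $N'+2B$ on $J_2$. These are the required values.

At $t=-1/4$ we have $N'=B-1/2$, so $N_n\in[-B-1/2,-B+1/2]$. At $t=1/4$ we have $A=B-1/2$, so $N_n\in[B-1/2,B+1/2]$. Finally, $N'$ is used only once, which gives the size bound. ∎

## 4 Potential Lines

The class UEOPL consists of the search problems that reduce in polynomial time to the following one [Fearnley et al., 2020].

**Definition 5** *An instance of* UniqueEOPL *consists of circuits $S,P:\{0,1\}^d\to\{0,1\}^d$ and a circuit $V$ from $\{0,1\}^d$ to the nonnegative integers. They satisfy $P(0)=0\ne S(0)$ and $V(0)=0$. A solution is any of the following:*

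1. *a point $x$ with $P(S(x))\ne x$;*
2. *a point $x$ with $S(x)\ne x$, $P(S(x))=x$ and $V(S(x))\le V(x)$;*
3. *a point $x\ne0$ with $S(P(x))\ne x$;*
4. *distinct points $x,y$, neither fixed by $S$, with $V(x)=V(y)$ or $V(x)<V(y)<V(S(x))$.*

Informally, $S$ and $P$ describe a line along which the potential $V$ increases. We must find its end, or evidence that the description is faulty or contains a second line.

Our gadgets evaluate formulas, not circuits. We therefore subdivide the line so that a step evaluates or erases at most one gate.

Merge $S$, $P$ and $V$ into one circuit with $g\ge1$ gates of fan-in at most two, in topological order. Let $\rho_i(x)$ be the string consisting of $x$, the values of the first $i$ gates on input $x$, and $g-i$ zeros. For each $x$ with $S(x)\ne x$, and each $0\le i\le2g+1$, define the concatenation
$$\langle x,i\rangle=01\cdot V(x)\cdot i\cdot\rho_g(x)\cdot
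\begin{cases}\rho_{g-i}(P(x))&\text{if } i\le g,\\ \rho_{i-g-1}(S(x))&\text{if } i>g.\end{cases}$$
Here numbers are written in binary, in fields of fixed width.

Let $n$ be the common length of these strings. We call the elements of $\{0,1\}^n$ *labels*, and order them lexicographically. The labels $\langle x,i\rangle$ are *marked*, and the *color* of $\langle x,i\rangle$ is $i\bmod2$. Let $v_0=\langle0,0\rangle$.

For a marked label, $\operatorname{succ}$ increases $i$ by one and $\operatorname{pred}$ decreases it by one, except at the ends of the range:
$$\begin{aligned}
\operatorname{succ}\langle x,2g+1\rangle&=01\cdot V(S(x))\cdot0\cdot\rho_g(S(x))\cdot\rho_g(x),\\
\operatorname{pred}\langle x,0\rangle&=01\cdot V(P(x))\cdot(2g+1)\cdot\rho_g(P(x))\cdot\rho_g(x)\quad(x\ne0),\\
\operatorname{pred}(v_0)&=0^n .
\end{aligned}$$

**Definition 6** *A marked label $v$ is* regular *if $\operatorname{pred}(v)<v<\operatorname{succ}(v)$, and both $\operatorname{pred}(v)$ and $\operatorname{succ}(v)$ are marked and differ in color from $v$. We exempt $\operatorname{pred}(v_0)$ from the second requirement. A* conflict *is a pair $(v,w)$ of distinct marked labels such that $v$ is regular, $w\ge v_0$, and $\operatorname{pred}(v)<w<\operatorname{succ}(v)$.*

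**Lemma 6** *(i) In polynomial time we can construct Boolean formulas that decide whether a label is marked and, on marked labels, compute its color and each bit of $\operatorname{pred}$ and $\operatorname{succ}$.*

*(ii) From a marked label that is not regular, or from a conflict, we can compute a solution of the UniqueEOPL instance in polynomial time.*

**Proof.** (i) Fix $i$. Being marked is the conjunction of the test $S(x)\ne x$, which compares two fields, with constraints that each involve at most three bits. Apart from the test for $v_0$, each bit of $\operatorname{pred}$ or $\operatorname{succ}$ is a constant, a copied bit, or the value of one gate on stored bits. Now take a disjunction over the $2g+2$ values of $i$.

(ii) Let $v=\langle x,i\rangle$. We may assume that none of $x$, $S(x)$ and $P(x)$ is a solution of types 1–3.

Put $y=S(x)$. Then $P(y)=x$ and $V(y)>V(x)$. Also $S(y)\ne y$, since otherwise $P(S(y))=x\ne y$. Hence $\operatorname{succ}\langle x,2g+1\rangle=\langle y,0\rangle$, which is a larger label.

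If $x\ne0$, put $u=P(x)$. Then $S(u)=x$, and $u\ne x$ because $S(x)\ne x$. It follows that $V(u)<V(x)$. Hence $\operatorname{pred}\langle x,0\rangle=\langle u,2g+1\rangle$, which is a smaller label. Thus $v$ is regular, which proves the first claim.

Now let $(v,w)$ be a conflict, with $w=\langle x',i'\rangle$. For some $p\in\{x,P(x)\}$, one of two cases holds.

- The label $w$ lies strictly between $\langle p,j\rangle$ and $\langle p,j+1\rangle$ for some $j$. Then $V(x')=V(p)$ and $x'\ne p$.
- It lies strictly between $\langle p,2g+1\rangle$ and $\langle S(p),0\rangle$. Then $V(p)\le V(x')\le V(S(p))$ and $x'\notin\{p,S(p)\}$.

In either case, $(p,x')$ or $(S(p),x')$ is a solution of type 4. ∎

We now place the line in $[-1,1]$, using waves of order $n$. The label $v$ is assigned the block whose address is obtained by doubling each bit of $v$. In the coordinate $\tau$, the center of this block is
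$$\mu(v)=8+32\sum_{j=1}^nv[j]\,3^{n-j},$$
where $v[j]$ is the $j$-th bit of $v$. The function $\mu$ is increasing, and distinct centers differ by at least $32$. Marked labels begin with $01$, so they satisfy
$$32\cdot3^{n-2}+8\ \le\ \mu(v)\ \le\ 16\cdot3^{n-1}-8. \tag{2}$$

In the interior of a block, the indicators of $a_j=2$ and $a_j=1$ are, respectively,
$$\tfrac12\big(1+[j-1,\tfrac14]\big)\qquad\text{and}\qquad\tfrac12\big([j-1,-\tfrac14]-[j-1,\tfrac14]\big).$$
Arithmetize the formulas of Lemma 6 by writing $1-a$ for negation and $ab$ for conjunction. For each color $k$, this gives polynomial-size wave formulas $L_k$ and $R_k$ such that
$$L_k=\mu(v)-\mu(\operatorname{pred}v),\qquad R_k=\mu(\operatorname{succ}v)-\mu(v)$$
in the interior of the block of any marked label $v$ of color $k$. Both vanish in the interior of every other block.

We have no control over these two formulas at block boundaries. So we multiply them by formulas $I_{p,q}=\frac12([n,p/8]-[n,q/8])$, which vanish there. Define
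$$\begin{aligned}
H_k^+&=N+2-L_k\,I_{-6,0}+R_k\,I_{0,7},\\
H_k^-&=N-2-L_k\,I_{-7,0}+R_k\,I_{0,6}.
\end{aligned}$$

We call the sum of the last two terms the *pulse* $\pi$. Put $(\ell,r)=(6,7)$ for $H_k^+$ and $(\ell,r)=(7,6)$ for $H_k^-$. The *window* of a marked label $v$ of color $k$ is the set of points $t$ whose offset $a=\tau(t)-\mu(v)$ lies in $[-\ell,r]$.

The pulse is zero outside all such windows. In the window of a regular label, $L=L_k$ and $R=R_k$ are at least $32$, and the pulse behaves as follows.

| offset | $a=-\ell$ | $-\ell<a<0$ | $a=0$ | $0<a<r$ | $a=r$ |
|---|---|---|---|---|---|
| $\pi$ | in $[-L,0]$ | $-L$ | in $[-L,R]$ | $R$ | in $[0,R]$ |

The idea is that the graph of $H_k^+$ runs strictly above that of $H_k^-$, except at the centers of marked labels of color $k$. There the two graphs share a vertical segment, running from about $\mu(\operatorname{pred}v)$ to about $\mu(\operatorname{succ}v)$.

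Suppose we pick a point on each of the four graphs, all at the same height. The two points of one color can be close without being equal only near an end of a shared segment. That end is at the height of a center of the other color, where the other two points are forced to be equal. The product of the two differences therefore cannot be small without being zero. We now make this precise.

**Proposition 2** *Let $\xi\in[\mu(v_0),\,8\cdot3^n]$. Let $u_0^+,u_0^-,u_1^+,u_1^-$ be points such that each set $H_k^\pm(u_k^\pm)$ has an element at distance less than $1/2$ from $\xi$.*

*Let $\mathcal R$ be a set of marked labels that includes every marked $v$ with $|\tau(u_k^\pm)-\mu(v)|\le7$ for one of these points. Let $\mathcal W$ consist of $v_0$ and the predecessors and successors of the labels in $\mathcal R$. Suppose that every label in $\mathcal R$ is regular and that $\mathcal R\times\mathcal W$ contains no conflict.*

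*Then $Q=(u_0^--u_0^+)(u_1^--u_1^+)$ has the following properties:*

*(i) either $Q=0$ or $|Q|\ge\delta^2$;*

*(ii) if $\xi=\mu(v_0)$, then $Q=0$;*

*(iii) if $\xi=8\cdot3^n$, then $Q>0$.*

**Proof.** Write $\tau_k^\pm=\tau(u_k^\pm)$. By Lemma 5, there are pulse values $\pi_k^\pm$ such that
$$\xi=\tau_k^\pm\pm2+\pi_k^\pm+e_k^\pm,\qquad|e_k^\pm|<1. \tag{3}$$
If $u_k^\pm$ lies in the window of a label $v$ of color $k$, then $v\in\mathcal R$. So $v$ is regular, and the table gives
$$\mu(\operatorname{pred}v)-10<\xi<\mu(\operatorname{succ}v)+10. \tag{4}$$

*Claim A. If $w\in\mathcal W$ is marked and has color $k$, and $|\xi-\mu(w)|<3$, then $\tau_k^+=\tau_k^-=\mu(w)$.*

Note that $w\ge v_0$, because $\xi\ge\mu(v_0)$. Fix either sign. If the point were in no window, its pulse would be zero, and (3) would give $|\tau_k^\pm-\mu(w)|<6$. That would put it in the window of $w$, a contradiction.

So the point lies in the window of some $v$ of color $k$. Since centers are at least $32$ apart, (4) gives $\operatorname{pred}(v)\le w\le\operatorname{succ}(v)$. Both inequalities are strict, because each of the two outer labels is unmarked or has the other color. As $(v,w)$ is not a conflict, $v=w$.

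Let $a$ be the offset of the point. If $a<0$, the table gives $a+\pi_k^\pm\le-6$, and (3) gives $\xi-\mu(w)<-3$. If $a>0$, it gives $a+\pi_k^\pm\ge6$, and so $\xi-\mu(w)>3$. Hence $a=0$, proving the claim.

*Claim B. If $0<|\tau_k^+-\tau_k^-|<1$, then $|\xi-\mu(w)|<3$ for some marked $w\in\mathcal W$ of color $1-k$.*

We drop the subscript $k$. Subtracting the two equations (3) gives
$$\pi^--\pi^+=\tau^+-\tau^-+4+e^+-e^->1 .$$
One of the pulses is thus nonzero, so one of the points lies in the window of a label $v\in\mathcal R$ of color $k$. Both points then lie in the interior of its block. Let $a=\tau^+-\mu(v)$ and $b=\tau^--\mu(v)$.

If $b<0$, then $\pi^+<\pi^-\le0$, so $a\ge-6$. Hence $-7<b<0$, and $\pi^-=-L\le\pi^+$, a contradiction. If $a>0$, then $\pi^->\pi^+\ge0$, so $b\le6$. Hence $0<a<7$, and $\pi^+=R\ge\pi^-$, again a contradiction.

Thus $a\le0\le b$. Since $a\neq b$, at least one of two cases holds.

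- If $-1<a<0$, then $\xi=\mu(\operatorname{pred}v)+a+2+e^+$. Take $w=\operatorname{pred}(v)$.
- If $0<b<1$, then $\xi=\mu(\operatorname{succ}v)+b-2+e^-$. Take $w=\operatorname{succ}(v)$.

In both cases $|\xi-\mu(w)|<3$. This forces $w\ge v_0$, so $w\ne\operatorname{pred}(v_0)$. By regularity, $w$ is marked and has color $1-k$, proving the claim.

For (i), suppose that $Q\ne0$. If $|\tau_k^+-\tau_k^-|<1$ for some $k$, then Claims B and A make the other factor of $Q$ vanish. So both differences are at least $1$, and (1) gives $|Q|\ge\delta^2$.

Part (ii) is Claim A with $w=v_0$.

For (iii), inequalities (2) and (4) show that no point lies in a window of its own formula. All pulses are then zero, and (3) gives $\tau_k^--\tau_k^+>2$ for both colors. ∎

## 5 Computing Equilibria

It remains to build a tree in which an equilibrium selects four points at a common height, with $Q$ close to the forbidden value $\delta^2/2$. One agent chooses the height, and four others each solve one equation $H_k^\pm=\xi$.

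Let $M$ bound the number of nodes in the four formulas $H_k^\pm$. Let $C_k^\pm$ be their scales from Proposition 1, and let $K=\max|C_k^\pm|$. Set $\gamma=\delta^2/64$. Choose a positive rational $\varepsilon$ of polynomial bit length such that
$$(M+4)14^n\varepsilon\le\gamma,\qquad\big(K(7n+M)+12\cdot3^n+1\big)\varepsilon<\tfrac12 . \tag{5}$$
Let $\Xi$ be the affine function with $\Xi(-1)=\mu(v_0)$ and $\Xi(1)=8\cdot3^n$. Its slope is at most $4\cdot3^n$.

The tree MAID $\mathcal M$ has the following parts, from the top down.

1. The root is a decision $X$ with a single neighbor, whose mean we call $y$. The gain of $X$ is $\delta^2/2-(128/9)y$.
2. This neighbor is the root of a gate with $\lambda=2/3$ and $\varphi=y_1y_2/2$.
3. Two gates are attached to that gate, one for each color $k$. Each has $\lambda=1$ and $\varphi=(y_2-y_1)/4$.
4. Two decisions, $T_k^+$ and $T_k^-$ in this order, are attached to the gate of color $k$.
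5. The gadget of Proposition 1 for $H_k^\pm$ is attached to $T_k^\pm$. The gain of $T_k^\pm$ is $\Xi(3z/2)-C_k^\pm y_k^\pm$, where $z$ is the mean of its upper neighbor and $y_k^\pm$ is the output of this gadget.

All gains are multilinear, and the degree is three. The following procedure extracts a solution from a stable profile.

> **Algorithm 1**
>
> Given an $\varepsilon$-stable profile of $\mathcal M$:
>
> 1. Let $t_k^\pm$ be $2/3$ times the mean of $T_k^\pm$.
> 2. For each $t_k^\pm$ that is interior to a block, compute the block's address by iterating $\psi$. Let $\mathcal R$ be the set of marked labels assigned to these blocks.
> 3. Let $\mathcal W=\{v_0\}\cup\{\operatorname{pred}(v),\operatorname{succ}(v):v\in\mathcal R\}$.
> 4. Find a label in $\mathcal R$ that is not regular, or a conflict in $\mathcal R\times\mathcal W$.
> 5. Output the solution given by Lemma 6.

**Theorem 1** *From any instance of UniqueEOPL, we can construct in polynomial time a tree MAID of degree three, with rational utilities in $[-1,1]$, and a rational $\varepsilon_0>0$, such that a solution of the instance can be computed in polynomial time from any rational $\varepsilon_0$-equilibrium of the MAID.*

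**Proof.** Construct $\mathcal M$, and let $\Lambda\ge1$ be the largest absolute value that one of its gains can take. Divide all utilities by $\Lambda$, and put $\varepsilon_0=\varepsilon^2/(32\Lambda^3)$. By Lemma 1, an $\varepsilon_0$-equilibrium of the scaled MAID yields an $\varepsilon$-stable profile of $\mathcal M$. We run Algorithm 1 on this profile.

The algorithm takes polynomial time. In particular, $\psi$ is piecewise fractional linear with fixed rational coefficients, so each iteration adds only $O(1)$ bits. We must show that Step 4 succeeds.

Let $m_X$ be the mean of $X$, let $\xi=\Xi(m_X)$, and let $u_k^\pm=\hat t_k^\pm$. Applying Lemma 4 twice shows that the upper neighbor of $T_k^\pm$ has a mean $z$ within $2\varepsilon$ of $2m_X/3$. Hence $\Xi(3z/2)$ is within $12\cdot3^n\varepsilon$ of $\xi$. By Proposition 1 and (5), there is a value $h\in H_k^\pm(u_k^\pm)$ such that the gain $\Delta$ of $T_k^\pm$ satisfies
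$$|\Delta-(\xi-h)|<\tfrac12-\varepsilon . \tag{6}$$

Suppose that $\Delta>\varepsilon$. Then $t_k^\pm=2/3$, so $u_k^\pm$ lies in the last third of the blocks, where the pulse is zero. Thus $h\ge32\cdot3^{n-1}-5/2>\xi+1$, contradicting (6).

Suppose that $\Delta<-\varepsilon$. Then $t_k^\pm=-2/3$. Since $\psi(-2/3)=-4/11<-1/4$, the point $u_k^\pm$ lies in a block whose address begins with $(0,0)$. The pulse is again zero, and (2) gives $h\le16\cdot3^{n-2}+5/2<\xi-1$. This also contradicts (6).

Therefore $|\Delta|\le\varepsilon$ and $|\xi-h|<1/2$, for each of the four decisions $T_k^\pm$. Moreover, if $|\tau(u_k^\pm)-\mu(v)|\le7$, then $u_k^\pm$ is at least one cell away from the boundary of the block of $v$. So $t_k^\pm$ is interior to that block, and $v\in\mathcal R$ if $v$ is marked.

Now suppose that Step 4 fails. Then all the hypotheses of Proposition 2 hold. By Lemma 4, the number $(128/9)y$ in the gain of $X$ is within $29\varepsilon$ of
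$$(t_0^--t_0^+)(t_1^--t_1^+),$$
and this product is within $8\gamma$ of $Q$. By (5), we have $29\varepsilon+8\gamma\le9\gamma<\delta^2/4$. The gain of $X$ therefore differs from $\delta^2/2-Q$ by less than $\delta^2/4$.

If $Q>0$, then $Q\ge\delta^2$ by part (i). The gain of $X$ is then below $-\delta^2/4<-\varepsilon$, so $m_X=-1$ and $\xi=\mu(v_0)$. This contradicts part (ii).

If $Q\le0$, the gain of $X$ exceeds $\delta^2/4>\varepsilon$. So $m_X=1$ and $\xi=8\cdot3^n$, contradicting part (iii). Hence Step 4 succeeds. ∎

Expected utilities are Lipschitz in the means, so polynomially many bits of an exact equilibrium give an $\varepsilon_0$-equilibrium. The following consequence thus holds for any representation of exact equilibria from which such bits can be read in polynomial time.

**Corollary 1** *Unless every problem in UEOPL can be solved in polynomial time, no polynomial-time algorithm finds an exact Nash equilibrium of every two-action graphical game on a tree of maximum degree three. Under the same assumption, no algorithm finds an $\varepsilon$-equilibrium of every such game in time polynomial in its size and in $\log(1/\varepsilon)$.*

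## 6 Discussion and Future Work

Theorem 1 marks a limit on what the structure inside a relevance component can provide. In a tree MAID, each biconnected piece of the relevance graph has only two binary decisions. Under the assumption of Corollary 1, these pieces cannot be combined efficiently into an exact equilibrium, as SCCs can. The result meets the known algorithms on two sides. With degree two, exact equilibria can be found in polynomial time [Elkind et al., 2006]. With bounded degree and inverse polynomial accuracy, approximate ones can [Kearns et al., 2001].

The closest earlier lower bounds are those of Elkind et al. [2006] and Deligkas et al. [2020]. The first paper constructs two-action trees whose best-response sets have exponentially many pieces. This rules out algorithms that store those sets, but not other algorithms. It also proves PPAD-completeness for two actions on graphs of constant pathwidth, which are not trees. The second paper proves PPAD-hardness on trees, even with pairwise additive utilities, using twenty actions per agent. Other work concerns different questions. Jiang and Safari [2010] classify graphs by the complexity of finding pure equilibria, Blum et al. [2006] give a continuation method for MAIDs without a polynomial time bound, and Fox et al. [2023] study the complexity of MAIDs under imperfect recall.

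Several of our tools have earlier sources. The gate of Lemma 4 is the arithmetic gadget of Daskalakis et al. [2009], here made to carry a number in each direction. Using a subtree to produce a best-response set that turns back on itself follows Elkind et al. [2006]. Iterating a fold to obtain exponentially many oscillations is familiar from neural networks [Telgarsky, 2016]. The subdivision in Section 4 adapts the compute-and-erase method of Bennett [1973]; Rubinstein [2016] makes End-of-Line local in a similar way. The ingredients that we believe to be new are the fold of Lemma 2, which is correct at every input and in every equilibrium, and the encoding by four functions in Proposition 2.

Two questions remain. First, finding an $\varepsilon$-equilibrium of a tree MAID lies in PPAD [Daskalakis et al., 2009], and we have not determined where it falls between UEOPL and PPAD. Our proof uses uniqueness in Claim A, where a second line passing through the same height must itself count as a solution.

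Second, the fold and the product gates multiply the means of different neighbors. MAIDs often express a utility as a sum of small terms, and our reduction does not cover the case where each term involves only one neighbor. Whether that additional structure makes exact equilibria of binary trees tractable is open.
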